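# On the need for a preliminary estimator in maximum empirical likelihood estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Schick construct efficient estimators from an empirical likelihood under purely local conditions, provided a $\sqrt n$-consistent estimator is available. We show that this proviso cannot be relaxed for estimators computed from the empirical likelihood. There is an identified model satisfying their conditions in which no function of the empirical likelihood and of a slower, discretized preliminary estimator attains a faster rate than that estimator throughout the model. The envelope of the constraint function in this model misses a weak second moment by an arbitrarily slowly growing factor. This is sharp: under their conditions and a weak second moment, any consistent preliminary estimator suffices. If empirical likelihoods of subsamples may be used, their conditions together with identifiability, or with a preliminary estimator having any known rate, suffice without an envelope condition. Consistency alone does not.

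**AMS 2000 subject classifications:** Primary 62G05; secondary 62G20.

**Keywords and phrases:** Central estimator, irregular constraints, lower bound, preliminary estimator, weak second moment.

## 1. Introduction

We observe independent copies $Z_1,\dots,Z_n$ of a random element $Z$ whose distribution $Q$ lies in a model $\mathcal Q$. The target is $\theta=\kappa(Q)$, where $\kappa$ maps $\mathcal Q$ onto an open set $\Theta\subset\mathbb R^k$. A constraint function $u$ with values in $\mathbb R^m$, $m\ge k$, defines the empirical likelihood

$$\mathcal R_n(\vartheta)=\sup\Big\{\prod_{j=1}^n n\pi_j:\ \pi_j\ge0,\ \sum_{j=1}^n\pi_j=1,\ \sum_{j=1}^n\pi_ju(Z_j,\vartheta)=0\Big\}.$$

Write $\ell_n=-\log\mathcal R_n$ and $\Delta_j(t)=u(Z_j,\theta+n^{-1/2}t)-u(Z_j,\theta)$. Peng and Schick (2018 [11]) work under the following conditions.

**(K0)** $u(Z,\theta)$ has mean zero and a positive definite dispersion matrix $W$.

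**(K1)** For all $C<\infty$, $\ \sup_{|t|\le C}n^{-1}\sum_j|\Delta_j(t)|^2=o_P(1)$.

**(K2)** For some matrix $A$ of rank $k$ and all $C<\infty$, $\ \sup_{|t|\le C}|n^{-1/2}\sum_j\Delta_j(t)+At|=o_P(1)$.

With $U_n=n^{-1/2}\sum_ju(Z_j,\theta)$, their Theorem 1.2 gives

$$\sup_{|t|\le C}\big|2\ell_n(\theta+n^{-1/2}t)-(U_n-At)^\top W^{-1}(U_n-At)\big|=o_P(1).\tag{1.1}$$

They call $\hat\theta$ *central* if $n^{1/2}(\hat\theta-\theta)=(A^\top W^{-1}A)^{-1}A^\top W^{-1}U_n+o_P(1)$. Their Theorem 1.3 states that a central estimator can be constructed from any $\sqrt n$-consistent estimator $\tilde\theta$. Their one-step and guided estimators are all of the form $T_n(\mathcal R_n,\tilde\theta)$, meaning that they see the data only through the function $\mathcal R_n$ and through $\tilde\theta$.

Results that ask less of a preliminary estimator ask more of the model. Qin and Lawless (1994 [12]) take $u$ to be smooth and treat a maximizer within $n^{-1/3}$ of $\theta$. Parente and Smith (2011 [10]) allow irregular $u$, but use a compact parameter space and assumptions that extend (K1) and (K2) to all shrinking neighborhoods. Liang and Chen (2023 [7]) prove consistency of the global maximum empirical likelihood estimator (MELE) for locally Lipschitz $u$, under moment conditions and a condition at infinity. For semiparametric likelihoods, Cheng (2010 [3]) iterates Newton steps from an estimator with a polynomial rate, again using expansions on larger neighborhoods.

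We ask how much of $\sqrt n$-consistency is needed under (K0)–(K2) themselves. The answer involves two more conditions, in which $H:[0,\infty)\to[1,\infty)$ is nondecreasing.

**(I)** For every $\vartheta\ne\theta$, $u(Z,\vartheta)$ is integrable and has nonzero mean.

**(E$_H$)** For some neighborhood $\Theta_0$ of $\theta$, the envelope $F=\sup_{\vartheta\in\Theta_0}|u(Z,\vartheta)|$ satisfies $P(F>x)=O(H(x)/x^2)$ as $x\to\infty$.

We write (E) for the case $H=1$. Our main result is the following lower bound.

**Theorem 1.1.** *Let $H$ be unbounded. There is a model with $k=m=1$ in which (K0)–(K2), (I) and (E$_H$) hold at every $Q$, and which has the following property. Let $\rho_n$ be bounded with $n^{1/2}\rho_n\to\infty$. Let $\tilde\theta$ take values in the grid $\rho_n\mathbb Z$ and satisfy $\tilde\theta-\theta=O_P(\rho_n)$ under every $Q$. Then, for all positive $a_n=o(\rho_n)$ and all measurable maps $T_n$, there is a $Q$ in the model with*

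$$\limsup_{n\to\infty}P\big(|T_n(\mathcal R_n,\tilde\theta)-\theta|>a_n\big)=1.$$

Here $T_n$ may use the entire function $\mathcal R_n$ to infinite precision, and $Q$ does not change with $n$. Some discretization of $\tilde\theta$ is unavoidable, since its digits could otherwise carry a second estimator.

The choice $\rho_n=1$, $\tilde\theta=0$ shows that no function of $\mathcal R_n$ has any rate of convergence valid throughout the model. This covers the MELE, its penalized versions, and Bayes estimators based on $\mathcal R_n$. A variant in Remark 2.1 rules out $\sqrt n$-consistency even when $Eu(Z,\vartheta)$ is comparable to $\theta-\vartheta$ on all of $\Theta$.

The tail of the envelope in Theorem 1.1 cannot be made lighter. Call $\hat\theta\in S$ a *MELE over $S$* if $\ell_n(\hat\theta)\le\inf_S\ell_n+1/n$.

**Theorem 1.2.** *Suppose (K0)–(K2) and (E) hold. Then there is an $r>0$, depending on $Q$, such that every MELE over $\{\vartheta:|\vartheta-\theta|\le r\}$ is central. In particular, a consistent MELE is central. Moreover, every consistent $\tilde\theta$ yields a central estimator of the form $T_n(\mathcal R_n,\tilde\theta)$.*

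No entropy or smoothness assumption is added here. The local conditions extend to a fixed neighborhood because they hold at every sample size. The same observation gives estimators that escape the lower bound, and it also applies to estimated constraints.

In that setting an unknown constraint function $u_Q$ is replaced in $\mathcal R_n$ by an estimator $\hat u_n$. The conditions (L0)–(L2) of [11] are (K0)–(K2) with $u_Q(\cdot,\theta)$ in place of $u(\cdot,\theta)$ and with $\Delta_j(t)=\hat u_n(Z_j,\theta+n^{-1/2}t)-u_Q(Z_j,\theta)$. The two results of [11] quoted above remain valid; see their Theorems 2.2 and 2.3.

**Theorem 1.3.** *Suppose (L0)–(L2) hold throughout the model, together with one of the following.*

*(a) $\ell_n(\vartheta)\to\infty$ in probability for each $\vartheta\ne\theta$. For a known constraint function this follows from (I).*

*(b) An estimator $\tilde\theta$ satisfies $\tilde\theta-\theta=O_P(\rho_n)$ for a known sequence $\rho_n\to0$.*

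*Then a central estimator can be constructed from the empirical likelihoods of the sample and its subsamples and, in case (b), from $\tilde\theta$.*

Thus the model of Theorem 1.1 has central estimators, and rounding one of them gives preliminary estimators of the kind assumed there. The data determine $\theta$ at rate $n^{-1/2}$, but this information is lost in passing to $\mathcal R_n$.

Our last result shows that the rate in (b) cannot be dropped. It also shows that (E) is the threshold for upgrading a consistent estimator even when all estimators are allowed.

**Theorem 1.4.** *Let $H$ be unbounded. There is a model with $k=m=1$ and $u$ smooth in $\vartheta$, in which (K0)–(K2) and (E$_H$) hold at every $Q$ and a consistent estimator exists, but in which no estimator $\hat\theta$ and sequence $\rho_n\to0$ satisfy $\hat\theta-\theta=O_P(\rho_n)$ at every $Q$.*

All statements are pointwise in $Q$. In Theorems 1.2 and 1.3 we take the suprema and selections to be measurable, as is done in [11].

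Section 2 contains the construction for Theorem 1.1. Section 3 proves Theorem 1.2, and Section 4 proves Theorems 1.3 and 1.4. A total variation bound needed in Section 2 is derived in Section 5.

## 2. Estimation from the empirical likelihood alone

We construct distributions under which $\ell_n$ has many wells of the same shape. Outside the true well the shape is produced by rare large values of the constraint function. These values are absent at the smaller sample sizes at which (K1) and (K2) concern that region.

Moving a mean by rare large values goes back to Bahadur and Savage (1956 [1]). Repeating a construction along a sparse sequence of sample sizes to obtain one bad distribution is familiar from work on slow rates, such as Devroye (1983 [5]).

A *spike of order $p$* is a random variable that equals $1/p$ with probability $p$ and is zero otherwise. We abbreviate total variation distance by TV. The following lemma, proved in Section 5, lets us prescribe the distribution of one value of $\ell_n$.

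**Lemma 2.1.** *There are absolute constants $\gamma,\Gamma>0$ with the following property. Let the pair $(v,G)$ take finitely many values and satisfy*

$$Ev=0,\qquad Ev^2=1,\qquad EG=1,\qquad |v|\le b,\qquad 0\le G\le b^2.$$

*For $|h|\le\gamma/b$ there is exactly one number $\tau(h)$ with*

$$\max_\lambda E\log\big(1+\lambda(v-\tau(h)G)\big)=h^2/2,\qquad |\tau(h)-h|\le\Gamma bh^2\le|h|/2,$$

*and $\tau$ is smooth with positive derivative.*

*Let $(v_j,G_j)$, $j\le n$, be a sample from $(v,G)$, and let $\bar v$ be the average of the $v_j$. Let $h=\mu(1+\epsilon V)$, where $0<\epsilon\le1$, $0<2b|\mu|\le\gamma$, and $V$ is uniform on $[0,1]$ and independent of the sample. Let $\ell$ be the negative log empirical likelihood of the values $v_j-\tau(h)G_j$. Then the TV between the conditional laws of $\ell$ and $n(h-\bar v)^2/2$, given the sample, has expectation at most*

$$\frac{\Gamma b}{\epsilon\sqrt n}\Big(1+\frac1{\sqrt n\,|\mu|}\Big).\tag{2.1}$$

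**The model.** Let $1/\epsilon_0$ be a sufficiently large integer, and put $\epsilon_i=4^{-i}\epsilon_0$ and $\Theta=(-\epsilon_0,\epsilon_0)$. The observations are right-continuous step functions $z$ on $\Theta$ with finitely many jumps, and $u(z,\vartheta)=z(\vartheta)$. We use the $\sigma$-field generated by the evaluations. The function $\mathcal R_n$ takes values in the same space.

Let $\mathcal Q$ consist of all distributions for which (K0)–(K2), (I) and (E$_H$) hold at some point $\theta=\kappa(Q)$. This point is necessarily unique. The map $\kappa$ is onto, as is seen from the median constraint $Z(\vartheta)=\mathbf 1[X>\vartheta]-1/2$ with $X$ uniform on $(\theta-1,\theta+1)$.

Given $\rho_n$ and $a_n$, choose positive numbers $\delta_n$ and integers $L_n\to\infty$ such that

$$a_n=o(\delta_n),\qquad \delta_n=o(\rho_n),\qquad L_n^6=o(\sqrt n\,\delta_n),\qquad L_n^6=o\big(H(\delta_n^{-1/2})\big).\tag{2.2}$$

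We define a prior on $\mathcal Q$ in stages. Start with $n_0=p_0=1$, $r_0=\epsilon_0$, $\theta_0=0$, $I_0=\Theta$, $G_0=1$, and a symmetric random sign $\xi_0$.

Stage $i\ge1$ depends on an integer $n=n_i>n_{i-1}$. We take it so large that the finitely many assertions made below "for large $n$" are true. Within a stage, $O$ and $o$ refer to $n\to\infty$ with $n_1,\dots,n_{i-1}$ fixed. The symbol $\Gamma_0$ denotes absolute constants.

**The cells of stage $i$.** Write $\epsilon=\epsilon_i$, $\delta=\delta_n$, $L=L_n$, and set

$$M=1/\epsilon,\qquad D=M^2\delta,\qquad w=\delta/L^2,\qquad p_i=\epsilon/n,\qquad r_i=\epsilon\sqrt{p_i}.$$

For large $n$ we have $L\ge M$, $r_i<w$, $a_n+r_i<\delta/2$ and $D\le\min(\epsilon_{i-1}r_{i-1},\rho_n)$.

Use the coordinate $y=\vartheta-\theta_{i-1}$ on $I_{i-1}$, which has radius $r_{i-1}$. We cut $I_{i-1}$ into finitely many intervals $c$, called cells, assigning each cut point to the cell on its right. Each cell has a midpoint $y_c$ and a level $\mu_c$.

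- The *outer region* is the complement of $[-D,D)$. It is cut at the points $\pm D(1+\epsilon)^l$, $l\ge0$. Here $\mu_c=y_c$.
- For $s=1,\dots,M$, *well $s$* is $[s\delta-w,s\delta+w)$. It is cut at the points $s\delta\pm r_i(1+\epsilon)^l$, $l\ge0$. Its middle cell has level $r_i$, and its other cells have $\mu_c=y_c-s\delta$.
- The *plateau* is the rest of $[-D,D)$. It is cut into cells of length $\epsilon w$. Here $\mu_c=\delta/L^4$.

The outer region has $O(\log n)$ cells, each well has $O(\log(\sqrt n\delta))$ cells, and the plateau has $O(L^2)$ cells.

The prior draws, independently, a *true well* $\sigma_i$ uniformly from $\{1,\dots,M\}$ and a uniform variable $V_c$ on $[0,1]$ for each cell. Put $h_c=\mu_c(1+\epsilon V_c)$ and $\theta_i=\theta_{i-1}+\sigma_i\delta$. Let $I_i=[\theta_i-r_i,\theta_i+r_i)$ be the middle cell of the true well. The partition and the numbers $h_c$ do not depend on $\sigma_i$.

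The intervals $I_i$ shrink to a point $\theta$. The bound on $D$ at stage $i+1$ gives

$$|\theta-\theta_i|\le\epsilon_ir_i.\tag{2.3}$$

**The observation.** Fix the parameters drawn by the prior. Introduce a spike $G_i$ of order $p_i$, and spikes $G_{i,0},\dots,G_{i,M}$, called *masks*, of orders

$$q_0=\delta^2/L^6,\qquad q_1=\dots=q_M=\delta^2/L^2.$$

The sign $\xi_0$ and the spikes of all stages are independent. For large $n$,

$$p_i+q_0+\dots+q_M\le\epsilon_i/n_{i-1}.\tag{2.4}$$

Suppose that a centered variable $\xi_{i-1}$, a function of $\xi_0,G_1,\dots,G_{i-1}$, has been defined and satisfies

$$1\le A_{i-1}:=\|\xi_{i-1}\|_2\le2,\qquad|\xi_{i-1}|\le2/\sqrt{p_{i-1}}.\tag{2.5}$$

Cells in the outer region or the true well are called *plain*. For them put $G_c=G_{i-1}$ and $v_c=\xi_{i-1}$. The other cells are called *masked*. For them put $v_c=\xi_{i-1}+d_c(G_c-G_{i-1})$, where

$$(G_c,d_c)=\begin{cases}\big(G_{i,s},\,A_{i-1}(s-\sigma_i)\delta\big)&\text{in well }s\ne\sigma_i,\\ \big(G_{i,0},\,A_{i-1}(y_c-\sigma_i\delta)\big)&\text{on the plateau.}\end{cases}$$

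We check that Lemma 2.1 applies to $(v_c/\|v_c\|_2,G_c)$ and $\mu_c$. For a plain cell take $b_c=2/\sqrt{p_{i-1}}$. Then $2b_c|\mu_c|\le4\epsilon_{i-1}\le\gamma$. For a cell whose mask has order $q$, the definitions give

$$|\mu_c|\le\sqrt q/L,\qquad L\sqrt q\le|d_c|\le4D.\tag{2.6}$$

Hence $\|v_c\|_2\sim|d_c|/\sqrt q$, uniformly in $c$ and in the parameters. For large $n$ we can therefore take $b_c=2/\sqrt q$, and then $2b_c|\mu_c|\le4/L\le\gamma$.

With $\tau_c$ the function given by the lemma, define

$$t_c=\|v_c\|_2\,\tau_c(h_c),\qquad X_c=v_c-t_cG_c.$$

On masked cells we have $|t_c|\le6|d_c|/L$ for large $n$. On plain cells we have $|t_c-A_{i-1}\mu_c|\le\Gamma_0\epsilon_i|\mu_c|$, and there we put $d_c=t_c$. In all cases,

$$X_c=\xi_{i-1}-d_cG_{i-1}+(d_c-t_c)G_c.\tag{2.7}$$

Let $t_i^*\in[0,4r_i]$ be the value of $t_c$ for $c=I_i$, and set

$$\xi_i=\xi_{i-1}+t_i^*(G_i-G_{i-1}).$$

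This increment is centered and independent of $\xi_0$. Its $L_2$-norm is at most $8\epsilon_i$, and its absolute value is at most $4\epsilon_i/\sqrt{p_i}$. Summing these bounds over the stages proves (2.5) for $\xi_i$. It also shows that $\xi_i$ converges in $L_2$ to a limit $\xi$, and that $A=\|\xi\|_2$ satisfies $|A-A_{i-1}|\le\Gamma_0\epsilon_i$.

Finally, put $Z(\theta)=\xi$, and $Z=X_c$ on every cell $c$ other than $I_1,I_2,\dots$. Let $Z^{(i)}$ equal $Z$ outside $I_i$ and equal $X_{I_i}$ on $I_i$. By (2.7),

$$Z=Z^{(i)}\quad\text{if all }G_l\text{ with }l\ge i\text{ and all masks of stages after }i\text{ vanish}.\tag{2.8}$$

By (2.4) and the Borel–Cantelli lemma, $Z$ is almost surely a step function with finitely many jumps.

**Lemma 2.2.** *For every value of the parameters, the distribution of $Z$ belongs to $\mathcal Q$, with $\kappa(Q)=\theta$.*

*Proof.* Condition (K0) holds with $W=A^2$. Condition (I) holds because $EX_c=-t_c\ne0$.

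Let $\vartheta$ lie in a cell $c\ne I_i$ of stage $i$. Consider the number $\mu_c$ if $c$ is plain, and $d_c/A_{i-1}$ if $c$ is masked. It approximates $\vartheta-\theta_i=y-\sigma_i\delta$ with relative error at most $4\epsilon_i$. This follows from the lengths of the cells, together with $\sigma_i\delta\le\epsilon D$ in the outer region and $w=\delta/L^2$ in the false wells. Since $|\vartheta-\theta_i|\ge r_i$, inequality (2.3) now gives

$$|d_c-A(\vartheta-\theta)|\le\Gamma_0\epsilon_i|\vartheta-\theta|.\tag{2.9}$$

By (2.7), the difference $Z(\vartheta)-Z(\theta)+A(\vartheta-\theta)$ equals

$$\big[\xi_{i-1}-\xi-d_c(G_{i-1}-1)\big]+\big[A(\vartheta-\theta)-d_c\big]+(d_c-t_c)G_c.\tag{2.10}$$

Consider a sample of size $N$ and the ball $|\vartheta-\theta|\le C/\sqrt N$. By (2.3), only stages $i\ge i_N$ occur in (2.10), where $i_N\to\infty$.

The first term of (2.10) is a linear combination of the centered variables $Y_l=r_l(G_l-1)$, $l\ge i_N-1$, with coefficients bounded by $\Gamma_0$. We have $\|Y_l\|_2\le\epsilon_l$. So the supremum of this term over the ball, and the supremum of its sample sum divided by $\sqrt N$, both have $L_2$-norm at most $\Gamma_0\sum_{l\ge i_N-1}\epsilon_l\to0$.

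The second term is uniformly $o(N^{-1/2})$ by (2.9).

The third term vanishes on plain cells. A cell whose mask has order $q$ is at distance at least $L\sqrt q/2$ from $\theta$, so it meets the ball only if $Nq\le4C^2/L^2$. Since $(M+1)/L^2\le2\epsilon_i$, the third term vanishes on the whole ball for all $N$ observations, except with probability at most $8C^2\sum_{i\ge i_N}\epsilon_i\to0$. This proves (K1) and (K2).

For the envelope, (2.6) and (2.7) give

$$\sup_\vartheta|Z(\vartheta)|\le1+\Gamma_0\sum_lr_lG_l+\sup_iF_i,\qquad F_i=8D\max_sG_{i,s}.$$

The series is square-integrable because $\|r_lG_l\|_2=\epsilon_l$. For $x\le\delta^{-1/2}$ we have $x^2P(F_i>x)\le(M+1)\delta$. For larger $x$ we have

$$x^2P(F_i>x)\le64(M+1)D^2/q_0=O(L^6)=o\big(H(\delta^{-1/2})\big).$$

So for large $n$ the bound $x^2P(F_i>x)\le\epsilon_iH(x)$ holds for all $x>0$. Summing over $i$ yields (E$_H$). $\square$

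Let $\omega$ consist of $\sigma_1,\dots,\sigma_{i-1}$ and the variables $V_c$ of the cells $I_1,\dots,I_{i-1}$. Let $P_{\omega,s}$ be the law of the empirical likelihood function of $n$ copies of $Z^{(i)}$, given $\omega$ and $\sigma_i=s$. All other $V_c$ are integrated out.

**Lemma 2.3.** *There are laws $P_\omega$, not depending on $s$, such that for large $n$ the prior expectation of $\mathrm{TV}(P_{\omega,s},P_\omega)$ is at most $\epsilon_i$ for every $s$.*

*Proof.* By bounded convergence it suffices to show that the distance tends to zero for fixed $\omega$ and $\sigma_i$. The empirical likelihood is determined by the values $\ell_c$ of its negative logarithm on the cells of stage $i$ and on the *old* cells. These are the cells of earlier stages other than $I_1,\dots,I_{i-1}$.

Given $\omega$ and $\sigma_i$, the pairs $(v_c,G_c)$ do not depend on the remaining $V_c$. Condition also on the signs and spikes of the $n$ observations. Then $\ell_c$ is a function of $V_c$ alone, so the $\ell_c$ are independent. The TV of product measures is at most the sum of the TVs of their factors. We make three replacements.

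First, replace $\ell_c$ by $n(h_c-\bar v_c)^2/2$, where $\bar v_c$ is the sample mean of $v_c/\|v_c\|_2$. The numbers $\sqrt n|\mu_c|$ are bounded away from zero. By (2.1), the expected cost in TV is

$$O\Big(\sum_c\frac{b_c}{\sqrt n}\Big)=O\Big(\frac{\log n}{\sqrt n}+\frac{L\log(\sqrt n\delta)}{\sqrt n\,\delta}+\frac{L^5}{\sqrt n\,\delta}\Big)=o(1).$$

The three terms come from the old and plain cells, the false wells, and the plateau.

Second, delete $\bar v_c$ on all cells outside the wells of stage $i$. As $h_c$ is uniform on an interval of length at least $\epsilon|\mu_c|$, the expected cost is at most

$$\sum_c\frac1{\sqrt n\,\epsilon|\mu_c|}=O\Big(\frac1{\sqrt n}+\frac1{\sqrt n\,\delta}+\frac{L^6}{\sqrt n\,\delta}\Big)=o(1).$$

Here the terms come from the old cells, the outer region, and the plateau.

Third, note that $\sqrt n\,\bar v_c$ has a common value $U^{(s)}$ on all cells of well $s$. In the true well, $v_c=\xi_{i-1}$. In a false well, $v_c/\|v_c\|_2$ differs from $\pm\sqrt{q_s}(G_{i,s}-1)$ by a centered variable tending to zero in $L_2$. Since $nq_s\to\infty$ and the masks are independent of each other and of $\xi_{i-1}$, the vector $(U^{(1)},\dots,U^{(M)})$ is asymptotically standard normal.

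Changing $U^{(s)}$ by $x$ changes the conditional law by at most

$$|x|\sum_{c\text{ in well }s}\frac1{\sqrt n\,\epsilon|\mu_c|}=O(|x|),$$

because the levels grow geometrically from $r_i=\epsilon^{3/2}n^{-1/2}$. By a Skorokhod coupling, we may therefore replace the $U^{(s)}$ by independent standard normal variables at cost $o(1)$. The resulting law does not depend on $\sigma_i$. $\square$

*Proof of Theorem 1.1.* Let $\mathbb P$ be the joint law of the parameters and the data, and take $n=n_i$. By (2.4) and (2.8), all $n$ observations agree with their versions $Z^{(i)}$, except with probability at most $2\epsilon_i$. Let $\mathcal R^{(i)}$ be the empirical likelihood of these versions.

A point within $a_n$ of $\theta$ lies in $J_{\sigma_i}$, where $J_s$ is the open interval with center $\theta_{i-1}+s\delta$ and radius $\delta/2$. These intervals are disjoint and determined by $\omega$. For any function $g$ of $\omega$, Lemma 2.3 thus gives

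$$\mathbb P\big(T_n(\mathcal R^{(i)},g)\in J_{\sigma_i}\big)\le1/M+\epsilon_i=2\epsilon_i.$$

Since $|\theta-\theta_{i-1}|\le D\le\rho_n$, the inequality $|\tilde\theta-\theta|\le2^i\rho_n$ confines $\tilde\theta$ to at most $2^{i+1}+3$ grid points determined by $\omega$. Hence

$$\mathbb P\big(|T_n(\mathcal R_n,\tilde\theta)-\theta|\le a_n\big)\le2\epsilon_i(2^{i+1}+4)+\mathbb P\big(|\tilde\theta-\theta|>2^i\rho_{n}\big).$$

Both terms tend to zero as $i\to\infty$, the second by bounded convergence. By Fatou's lemma, almost every $Q$ drawn from the prior has the asserted property. $\square$

**Remark 2.1.** For $a_n$ with $n^{1/2}a_n\to\infty$ sufficiently slowly, the bad $Q$ can also be made to satisfy

$$\frac12\le\frac{Eu(Z,\vartheta)}{\theta-\vartheta}\le3\quad\text{for all }\vartheta\ne\theta,$$

with the ratio tending to $A$ as $\vartheta\to\theta$.

To see this, add the requirement $n\delta_n^2=o(H(\delta_n^{-1/2}))$ to (2.2), and subtract $d_cG_i$ from $X_c$ on the masked cells of stage $i$. The mean there becomes $-d_c-t_c$, and the display follows from (2.9) and $|t_c|\le6|d_c|/L$.

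In Lemma 2.2 the new term is handled like a mask, since $p_i\le q_0$ and $D^2/p_i=O(n\delta^2)$. We omit the new terms of stage $i$ from $Z^{(i)}$, which preserves (2.8).

In Lemma 2.3 only the finitely many old masked cells need a new argument. There $X_c$ takes finitely many values, of both signs, and has nonzero mean. Thus $\ell_c/n$ is a smooth function of $t_c$ and of the sample frequencies, near their limits. At the limiting frequencies its derivative in $t_c$ is $-\lambda E[G_c/(1+\lambda X_c)]\ne0$, where $\lambda$ is the Lagrange multiplier. By Scheffé's lemma, the conditional law of $\ell_c/n$ converges in TV to a law that depends on neither the sample nor $\sigma_i$. This is all that the lemma requires of these cells.

## 3. Maximum empirical likelihood estimation under an envelope condition

We use two known inequalities. First, for each $p>0$ there are constants $c_p,e_p>0$ such that the sum $S$ of independent and identically distributed processes $X_1,\dots,X_N$ satisfies, in the supremum norm,

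$$E\|S\|^p\le c_p\big(t^p+E\max_j\|X_j\|^p\big)\quad\text{whenever }P(\|S\|>t)\le e_p.\tag{3.1}$$

This is the Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991 [6], Proposition 6.8), combined with the maximal inequality of Montgomery-Smith (1993 [8]). Second, independent centered variables satisfy $E|\sum X_j|^{3/2}\le2\sum E|X_j|^{3/2}$ (von Bahr and Esseen, 1965 [2]).

**Lemma 3.1.** *Under (K0)–(K2) and (E) there is an $r>0$ with the following property. For every $\varepsilon>0$ there are $c,C>0$ such that, for large $n$ and with probability at least $1-\varepsilon$,*

$$\ell_n(\theta+h)\ge c\sqrt n\,|h|\quad\text{for all }h\text{ with }C/\sqrt n\le|h|\le r.$$

*Proof.* Write $u_j(h)=u(Z_j,\theta+h)$, and let $F_j$ be the envelope at $Z_j$. Choose $\alpha,\beta>0$ with $|Ah|\ge\alpha|h|$ for all $h$ and $P(F>x)\le\beta/x^2$ for all $x>0$. Put

$$Y_N=\sup_{|h|\le2/\sqrt N}\Big|\frac1{\sqrt N}\sum_{j=1}^N\big(u_j(h)-u_j(0)+Ah\big)\Big|,\qquad Y_N'=\sup_{|h|\le2/\sqrt N}\frac1N\sum_{j=1}^N|u_j(h)|^2.$$

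Then $Y_N=o_P(1)$ and $Y'_N=O_P(1)$. Moreover,

$$P\big(\max_{j\le N}F_j>x\sqrt N\big)\le\beta/x^2.\tag{3.2}$$

By (3.1) and (3.2), the moments $EY_N^{3/2}$ and $E(Y_N')^{3/4}$ are bounded for large $N$. In particular, $EY_N\to0$. Choose $l_0$ so that these bounds and $EY_N\le\alpha/16$ hold for $N\ge4^{l_0}$, and so that the ball of radius $2^{1-l_0}$ about $\theta$ lies in $\Theta_0$. Set $r=2^{-l_0}$.

Let $C\ge1$, and let $l\ge l_0$ satisfy $2^{-l}\ge C/\sqrt n$. Split the sample into $B=\lfloor n4^{-l}\rfloor$ blocks with sizes in $[4^l,2\cdot4^l)$, and compute $Y$ and $Y'$ on each block.

By the von Bahr–Esseen inequality, the sum of the $Y$'s exceeds $\alpha B/8$ with probability $O(B^{-1/2})$. By subadditivity of $x^{3/4}$ and Markov's inequality, the sum of the $Y'$'s exceeds $B^{3/2}$ with probability $O(B^{-1/8})$. Outside these events, summing over the blocks gives, for $2^{-l-1}<|h|\le2^{-l}$,

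$$\Big|\frac1n\sum_{j=1}^n\big(u_j(h)-u_j(0)\big)+Ah\Big|\le\frac{\alpha|h|}2,\qquad\frac1n\sum_{j=1}^n|u_j(h)|^2\le4\sqrt n\,|h|.\tag{3.3}$$

The exceptional probabilities sum over $l$ to $O(C^{-1/4})$, uniformly in $n$.

Fix $0<\eta\le\alpha/32$ and put $\lambda=-\eta n^{-1/2}Ah/|Ah|$. By (3.2), the bound $\max_jF_j\le\sqrt n/(2\eta)$ holds with probability at least $1-4\beta\eta^2$, and it implies $|\lambda^\top u_j(h)|\le1/2$. Jensen's inequality gives $\ell_n(\theta+h)\ge\sum_j\log(1+\lambda^\top u_j(h))$. Using (3.3) and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain

$$\ell_n(\theta+h)\ge\eta\big(\alpha\sqrt n|h|/2-|U_n|\big)-4\eta^2\sqrt n|h|\ge\eta\alpha\sqrt n|h|/8,$$

provided $|U_n|\le\alpha C/4$. It remains to take $\eta$ small and $C$ large. $\square$

*Proof of Theorem 1.2.* Let $S_n$ be a random set which, for each $C$ and with probability tending to one, lies between the balls of radii $C/\sqrt n$ and $r$ about $\theta$. Since $\ell_n(\theta)=O_P(1)$, Lemma 3.1 shows that a MELE over $S_n$ is $\sqrt n$-consistent. Comparing it with the minimizer of the positive definite quadratic in (1.1) shows that it is central. This proves the first two assertions.

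Now let $\tilde\theta$ be consistent. Choose $\theta'$ in $\{\ell_n\le\log n\}$ at a distance from $\tilde\theta$ within $1/n$ of the infimum. This set contains $\theta$ with probability tending to one, so $\theta'$ is consistent. Lemma 3.1 then gives $\theta'-\theta=O_P(n^{-1/2}\log n)$. We can thus take for $S_n$ the ball of radius $n^{-1/4}$ about $\theta'$. $\square$

## 4. On the use of subsamples

The next construction takes majority votes over blocks, a device due to Nemirovsky and Yudin (1983 [9]). We apply it to many block sizes at once. The covering step in case (a) follows Wald (1949 [13]).

*Proof of Theorem 1.3.* Let $\Theta_1\subset\Theta_2\subset\cdots$ be compact subsets of $\Theta$ whose interiors cover $\Theta$. For each $l$, form $\lfloor n4^{-l}\rfloor$ disjoint blocks of size $4^l$. On each block compute $\ell_{4^l}$, estimating the constraint function from that block alone.

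Say that $\vartheta$ *passes test $(j,l)$* if more than half of these blocks satisfy

$$\sup\{\ell_{4^l}(\vartheta'):\vartheta'\in\Theta,\ |\vartheta'-\vartheta|\le2^{-l}\}\le j.$$

Let $s_n(\vartheta)$ be the least $j\ge1$ such that $\vartheta\in\Theta_j$ and $\vartheta$ passes all tests $(j,l)$ with $j\le l\le\log_4n-j$. This requirement becomes weaker as $j$ grows, and it holds for large $j$.

Let $\theta^*$ minimize $s_n$ over the points of $\Theta$ with rational coordinates. In case (b), assume without loss of generality that $\rho_n\ge n^{-1/2}$, and restrict the search to $|\vartheta-\tilde\theta|\le\rho_n^{1/2}$. We show that $\theta^*$ is $\sqrt n$-consistent. Theorem 2.3 of [11] then supplies a central estimator.

Suppose that, for each $l$ in a range bounded by $\log_4n-j$, an event has probability at least $3/4$ on each block. By Hoeffding's inequality, it occurs on a majority of the blocks for all these $l$ simultaneously, except with probability at most

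$$e(j)=\sum_{i\ge j}\exp(-4^i/8).$$

Fix $Q$ and a sufficiently large $j$. By (1.1), for all $N\ge4^j$,

$$P\Big(\sup_{|t|\le2}\ell_N(\theta+t/\sqrt N)\le j\Big)\ge3/4.$$

Hence, for large $n$ and except with probability $e(j)$, we have $s_n\le j$ on the ball of radius $n^{-1/2}$ about $\theta$. It follows that $P(s_n(\theta^*)>j)\le e(j)+o(1)$.

Again by (1.1), there are $C_j$ and $l_j\ge j$ such that, for all $N\ge4^{l_j}$,

$$P\Big(\inf_{C_j\le|t|\le2C_j}\ell_N(\theta+t/\sqrt N)>j\Big)\ge3/4.$$

The corresponding shells for $N=4^l$ are adjacent. Thus, except with probability $e(j)$,

$$s_n(\vartheta)>j\quad\text{whenever}\quad2^{j+1}C_j/\sqrt n\le|\vartheta-\theta|\le R_j:=2^{1-l_j}C_j.\tag{4.1}$$

It remains to exclude $|\theta^*-\theta|>R_j$. In case (b), the search region excludes this with probability tending to one.

In case (a), consider the compact set $\Theta_j\cap\{|\vartheta-\theta|\ge R_j\}$. For each of its points $\vartheta_0$, choose $l\ge j$ with $P(\ell_{4^l}(\vartheta_0)>j)\ge3/4$. With probability tending to one, all points within $2^{-l}$ of $\vartheta_0$ fail test $(j,l)$. Finitely many such balls cover the set, so $s_n>j$ on all of it with probability tending to one.

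In both cases (4.1) gives

$$\limsup_nP\big(\sqrt n|\theta^*-\theta|>2^{j+1}C_j\big)\le2e(j),$$

and $e(j)\to0$.

Finally, suppose (I) holds and put $g=Eu(Z,\vartheta)\ne0$. We have $\max_j|u(Z_j,\vartheta)|=o_P(n)$. The multiplier $\lambda=Kg/n$ therefore gives $\ell_n(\vartheta)\ge K|g|^2+o_P(1)$ for every $K>0$, which is (a). $\square$

The next example is related to the results of Dembo and Peres (1994 [4]) on deciding whether a mean lies in a given set.

*Proof of Theorem 1.4.* Choose $s_j\in(0,1]$ with $s_{j+1}\le s_j/4$ and $H(1/s_j)\ge4^j$, and let $S=\{0,s_1,s_2,\dots\}$. Let $\phi$ be a smooth function with values in $[0,1]$, supported in $(1/2,2)$ and equal to one near $1$. Take a symmetric random sign $\xi$ and spikes $G_j$ of orders $2^{-j}s_j^2$, all independent, and put

$$\zeta(y)=\xi-y+\sum_js_j\phi(y/s_j)G_j.$$

Almost surely the sum has finitely many nonzero terms, so $\zeta$ is smooth.

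Near $s_j$ we have $\zeta(y)=\xi+s_jG_j-y$, and (K0)–(K2) and (E) hold at $s_j$. On $|y|\le C/\sqrt n$ only terms with $s_j\le2C/\sqrt n$ occur. They vanish in all $n$ observations, except with probability at most $4C^2\sum2^{-j}$, summed over these $j$. This tends to zero, so (K0)–(K2) hold at $0$. Treating $x\le1/s_j$ and $x>1/s_j$ separately gives $x^2P(s_jG_j>x)\le2^{-j}H(x)$, and hence (E$_H$) at $0$.

The observation is $(\zeta(\cdot-a),X)$, where $a\in\mathbb R$ and $X$ is independent of $\zeta$ and integrable, with $\theta=EX\in a+S$. The constraint function evaluates the first component at $\vartheta$. This model has the required properties, and the sample mean of $X$ is consistent.

Suppose $\hat\theta_n-\theta=O_P(\rho_n)$ throughout the model, with $\rho_n\to0$. Take $a=0$ and

$$X^{(j)}=s_1-\sum_{l<j}(s_l-s_{l+1})G_l',$$

where the $G_l'$ are independent spikes chosen recursively. The mean of $X^{(j)}$ is $s_j$. By consistency, there is an $n_j>n_{j-1}$ with $j\rho_{n_j}\le s_j/2$ and $P(\hat\theta_{n_j}>s_j/2)\ge1-1/j$ under $X^{(j)}$. Give $G_j'$ the order $2^{-j}/n_j$.

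The limit $X^{(\infty)}$ is integrable and has mean $0\in S$. Samples of size $n_j$ from $X^{(j)}$ and $X^{(\infty)}$ agree except with probability at most $2^{1-j}$. Under $X^{(\infty)}$ we therefore have $P(\hat\theta_{n_j}-\theta>j\rho_{n_j})\to1$, a contradiction. $\square$

## 5. A total variation bound

*Proof of Lemma 2.1.* All constants in this section are absolute. We first rescale to remove the dependence on $b$. For $|\lambda|,|s|\le1/2$ put

$$X(s)=v/b-sG/b^2,\qquad\Phi(\lambda,s)=b^2E\log(1+\lambda X(s)).$$

Define $\hat\Phi$ in the same way, with the sample mean in place of $E$. We have $|\lambda X(s)|\le3/4$. The variable $Y=|v|/b+G/b^2$ satisfies $Y\le2$ and $EY^2\le4/b^2$.

The partial derivatives of $\log(1+\lambda X(s))$ of orders zero to five are $O(Y)$. Those of $\log(1+\lambda X(s))-\lambda X(s)$ are $O(Y^2)$. Since $b^2EX(s)=-s$, the derivatives of $\Phi$ up to order five are bounded, and

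$$\Phi(\lambda,s)=-\lambda s-\lambda^2/2+O(|\lambda|^3+\lambda^2|s|).$$

At each point, the derivatives of $\hat\Phi-\Phi$ up to order five are centered with variance $O(b^2/n)$. The Sobolev inequality on the square therefore gives

$$E\eta^2=O(b^2/n),\qquad\text{where }\eta=\|\hat\Phi-\Phi\|_{C^3}.\tag{5.1}$$

Evaluating $\partial_\lambda$ and $\partial_\lambda\partial_s$ at the origin shows $|b\bar v|\le\eta$ and $|\bar G-1|\le\eta$.

Assume for now that $\eta$ is below a small constant. By the implicit function theorem, $\Phi(\cdot,s)$ and $\hat\Phi(\cdot,s)$ have critical points near zero for $|s|\le s_0$, with $s_0>0$ a small constant. By concavity these are global maximizers. Call the maxima $K(s)$ and $\hat K(s)$. By Lagrange duality, $n\hat K(s)/b^2$ is the negative log empirical likelihood of the values $X_j(s)$.

Implicit differentiation shows that $K$ is bounded in $C^4$, that $K''(0)=1$, and that $\|\hat K-K\|_{C^3}=O(\eta)$. Both functions are nonnegative. The first vanishes at $0$, and the second vanishes at $\hat s=b\bar v/\bar G=O(\eta)$. Taylor's formula thus gives $2\hat K=\hat S^2$ with

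$$\hat S(s)=(s-\hat s)\Big(2\int_0^1(1-t)\hat K''\big(\hat s+t(s-\hat s)\big)\,dt\Big)^{1/2}.$$

Likewise $2K=S^2$, where $S$ is defined with $K$ and $0$ in place of $\hat K$ and $\hat s$. It follows that $S'(s)=1+O(s)$ and $\hat S'=S'+O(\eta)$.

For small $\gamma$, the function $\tau(h)=S^{-1}(bh)/b$ has the properties in the first part of the lemma. Moreover,

$$\ell=n\psi(h)^2/2,\qquad\psi(h)=\hat S(b\tau(h))/b.$$

We have $\psi'=1+O(\eta)$, and $\psi$ vanishes at $S(\hat s)/b=\bar v(1+O(\eta))$. Hence, on the range of $h$,

$$\psi(h)=h-\bar v+O\big(\eta(|\mu|+|\bar v|)\big).$$

Given the sample, $h-\bar v$ is uniform on an interval of length $\epsilon|\mu|$. The variable $\psi(h)$ has density $(1+O(\eta))/(\epsilon|\mu|)$ on an interval whose endpoints differ from those of the former by $O(\eta(|\mu|+|\bar v|))$. Their TV is therefore

$$O\Big(\frac\eta\epsilon\Big(1+\frac{|\bar v|}{|\mu|}\Big)\Big).$$

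Applying the map $x\mapsto nx^2/2$ does not increase TV, so this bounds the distance in the lemma. When $\eta$ is not small the same bound holds trivially. Taking expectations, and using (5.1), $E\bar v^2=1/n$ and the Cauchy–Schwarz inequality, gives (2.1). $\square$
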